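# Worst-Agent Stationarity and Safety at the Optimal Communication Rate in Multi-Agent RL with General Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networked reinforcement learning in which each of $n$ agents has a general-utility objective and its own general-utility constraint. Ying et al. (2023) bound a network-wide stationarity residual for this problem by $\mathcal O(T^{-2/3})$ plus a truncation error, with sample complexity $\widetilde{\mathcal O}(\epsilon^{-3.5})$. We control the larger residual of the *worst agent*. On networks of polynomial growth, $T$ rounds of communication reduce it to $\widetilde{\mathcal O}(T^{-2})$ in the exact setting, with no truncation error and no dependence on $n$. This rate is optimal up to logarithms. The same policy is globally $\widetilde{\mathcal O}(T^{-1})$-optimal for the penalized problem, and under a constraint qualification it satisfies all $n$ constraints exactly. With unknown dynamics, $\widetilde{\mathcal O}(\epsilon^{-1}\log n)$ samples suffice, up to a truncation error that vanishes for finite-range interactions. The method is model-based. Its computation per agent is independent of $n$ but exponential in a power of $1/\epsilon$.

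## 1 Introduction

In a wireless network or a fleet of vehicles, a safety requirement belongs to an individual device. A guarantee for the average device does not certify the system. On the other hand, a training procedure whose duration grows with the number of devices does not scale. We want a guarantee for every device at a cost that does not grow with the network.

Ying, Zhang, Ding, Koppel and Lavaei [1] formulated safe multi-agent reinforcement learning (MARL) with *general utilities*, meaning nonlinear functions of local occupancy measures. Their Theorem 4.4 gives a squared stationarity residual $\mathcal E=\mathcal O(T^{-2/3})+\mathcal O(\phi_0^{2\kappa})$ after $T$ iterations, each involving communication. Here $\kappa$ is the policy radius and $\phi_0<1$. Their Theorem 4.6 reaches $\mathcal E=\mathcal O(\epsilon+\phi_0^{2\kappa})$ with $\widetilde{\mathcal O}(\epsilon^{-3.5})$ samples.

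The residual $\mathcal E$ is that of an averaged Lagrangian. On a large grid it is $\mathcal O(1/n)$ at every policy, including unsafe ones (Section 4.1). Controlling each agent is harder, because an improvement at one agent can disturb the next. Gradient steps may need $n$ iterations to finish such a cascade (Section 5).

We show that **guarantees for every agent need no more communication rounds as the network grows**. Our contributions are as follows.

- **Optimal rate.** The worst-agent residual $\mathcal E_\infty\ge\mathcal E$ is $\widetilde{\mathcal O}(T^{-2})$ after $T$ rounds, for any fixed $\kappa$ and with no error floor (Theorem 4.2). A lower bound of $\Omega(T^{-2})$ holds for all algorithms (Theorem 4.6).
- **Safety and global optimality.** The output is globally near-optimal for the penalized problem. Under a constraint qualification, a multiplier bound independent of $n$ makes it feasible for every agent (Theorem 4.5).
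- **Sample complexity.** We need $\widetilde{\mathcal O}(\epsilon^{-1}\log n)$ samples, without a critic oracle or an exploration assumption (Theorem 4.3). This also matches a lower bound.

The main tool is a distributed form of Ekeland's variational principle [3]. It builds on an idea of Balliu et al. [2] for discrete potential problems: demand a larger gain per changed node in each successive phase. Appendix A discusses this and other related work.

## 2 Problem formulation

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a connected graph with distance $d$ and balls $\mathcal N_i^r=\{j:d(i,j)\le r\}$. Agent $i$ has finite state and action spaces $\mathcal S_i,\mathcal A_i$. We write $x_i=(s_i,a_i)$, $x_U=(x_i)_{i\in U}$ and $\nabla_i=\nabla_{\theta_i}$.

**Transitions and policies.** The initial state has law $\rho$. Given $x=(s,a)$, the next local states are independent with laws $\mathbb P_i(\cdot|x)$. Given $s$, the actions are independent with laws $\pi^i_{\theta_i}(\cdot|s_{\mathcal N_i^\kappa})$. Each $\theta_i$ lies in a convex set $\Theta_i$, and $\Theta=\prod_i\Theta_i$.

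**Objective and constraints.** For $\gamma\in[0,1)$ let $\lambda_i^\theta=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_i^t)$. Put $F_i(\theta)=f_i(\lambda_i^\theta)$, $G_i(\theta)=g_i(\lambda_i^\theta)$ and $F=\frac1n\sum_iF_i$. The problem of [1] is
$$F^\star=\sup\{F(\theta):\theta\in\Theta,\ G_i(\theta)\ge0\text{ for all }i\}.$$
As in [1], multipliers lie in a box $[0,\bar\mu]^n$. Define
$$\mathcal L(\theta,\mu)=\frac1n\sum_i\big(F_i(\theta)+\mu_iG_i(\theta)\big),\qquad \Phi(\theta)=\min_{\mu\in[0,\bar\mu]^n}\mathcal L(\theta,\mu).$$
Then $\Phi=F$ at feasible points, so $\Phi^\star:=\sup_\Theta\Phi\ge F^\star$.

**Observation and communication.** The graph, $\rho$, the policy classes and the constants below are public. The utilities $f_i,g_i$ are known only to agent $i$. In one *round*, adjacent agents exchange messages of unrestricted size.

In the *exact setting*, agent $i$ knows its own kernel $\mathbb P_i$. In the *sample-based setting*, the agents run episodes from $\rho$, and agent $i$ observes $x_{\mathcal N_i^m}$ for a chosen radius $m$; in [1], $m=\kappa$. A sample is one transition of the network. Local observations during episodes are charged to sampling and are not counted as rounds.

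**Asymptotic notation.** The notation $\mathcal O$ hides $\gamma$, $\bar\mu$, the sizes of single-agent spaces and the constants in the assumptions. For the accuracy parameter $\tau\in(0,1/2]$, the notation $\widetilde{\mathcal O}$ also hides a fixed power of $2+\kappa+m+\log(1/\tau)$. Neither hides $n$.

## 3 Scalable primal-dual method with rising prices

We first replace $\Phi$ by a sum of functions of nearby parameters, and then optimize that sum. Proofs are in Appendix B.

### 3.1 Spatial decay and local models

**Assumption 3.1.** **(I)** There are known numbers $\zeta_m\le\chi\phi_0^m$, with $\phi_0\in(0,1)$, such that $\|\mathbb P_i(\cdot|x)-\mathbb P_i(\cdot|x')\|_1\le\zeta_m$ whenever $x$ and $x'$ agree on $\mathcal N_i^m$. **(II)** For all $i$ and $r$, $|\mathcal N_i^r|\le V(r):=C_{\mathcal G}(1+r)^D$.

Part (I) follows from [1, Assumption 3.2] by changing distant coordinates one at a time. We do not need their condition $\chi<2/\gamma$. Part (II) holds uniformly in $n$ for paths and grids. An arbitrary graph is covered by $C_{\mathcal G}=n$ and $D=0$, in which case the constants depend on $n$, as they do in [1].

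**Assumption 3.2.** The scores satisfy $\|\nabla_i\log\pi^i_{\theta_i}\|_2\le M_\pi$. On $\{\lambda\ge0:\|\lambda\|_1\le1/(1-\gamma)\}$, each $u\in\{f_i,g_i\}$ satisfies $\|\nabla u\|_\infty\le M_r$ and $\|\nabla u(\lambda)-\nabla u(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|_2$.

An *$m$-hop model* consists of kernels $\widehat{\mathbb P}_k$ and error bars $b_k$ with values in $[0,2]$ such that
$$\|\widehat{\mathbb P}_k(\cdot|x_{\mathcal N_k^m})-\mathbb P_k(\cdot|x)\|_1\le\zeta_m+b_k(x_{\mathcal N_k^m})\quad\text{for all }k,x.\tag{1}$$
Fixing the arguments of $\mathbb P_k$ outside $\mathcal N_k^m$ gives the *truncated model*, which has $b=0$.

Fix a horizon $H$, let $r_t=(H-t)(m+\kappa)$, and take $J\ge\max\{1,HV(r_0)\}$. Let $\hat x^t$ be the process generated by the model. Define $\widehat F_j$ and $\widehat G_j$ by evaluating $f_j$ and $g_j$ at $\hat\lambda_j^\theta=\sum_{t\le H}\gamma^t\mathrm{Law}(\hat x_j^t)$. The uncertainty that can reach agent $j$ is
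$$\Gamma_j=\sum_{t<H}\ \sum_{k:\,d(j,k)\le r_t-m}b_k(x^t_{\mathcal N_k^m}),\qquad U_j(\theta)=\mathbb E_\theta\Gamma_j+J\zeta_m.$$
Define $\widehat\Gamma_j$ and $\widehat U_j$ in the same way from $\hat x$. Let $\phi=\max\{\phi_0,\sqrt\gamma\}$.

**Lemma 3.3.** Under Assumptions 3.1 and 3.2:

**(I)** $\widehat F_j,\widehat G_j,\widehat U_j$ involve only the parameters, model kernels and error bars of agents in $\mathcal N_j^{r_0}$.

**(II)** $U_j/(3J)\le\widehat U_j\le3JU_j$.

**(III)** There is $C_0=\mathcal O(1)$ such that, if $\max_kU_k(\theta)\le\bar e$, then $|\widehat F_j-F_j|$ and $\|\nabla_i(\widehat F_j-F_j)\|_2$ are at most $C_0(\bar e+\phi^H)$ at $\theta$ for all $i,j$. The same holds for $G_j$.

**Lemma 3.4.** Under the same assumptions, $\|\nabla_iF_j\|_2$ and $\|\nabla_iG_j\|_2$ are at most $c(d(i,j))$, where
$$c(r)=\mathcal O\Big((1+r)^{D+1}\phi^{\sqrt{r/(\kappa+1)}}\Big).$$
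In particular, $C_1:=1+\sum_{r\ge0}V(r)(1+r)^{D+2}c(r)$ is bounded by a polynomial in $\kappa$, independently of $n$ and $\bar\mu$.

### 3.2 Truncated penalty function

Set $H=\lceil\log_{1/\phi}(1/\tau)\rceil$. By Lemma 3.4, there is a positive integer $R=\widetilde{\mathcal O}(1)$ with
$$R\ge H(m+\kappa),\qquad\sum_{r>R}V(r)c(r)\le\tau.\tag{2}$$
Put
$$J=HV(R),\qquad\bar e=18J^2(\tau+J\zeta_m),\qquad\eta=\tau+C_0V(R)(\bar e+\tau)=\widetilde{\mathcal O}(\tau+\zeta_m).$$
Call a model *accurate* if $U_j(\theta)\le\bar e$ for all $j$ and $\theta$. For an accurate model, Lemma 3.3 and (2) give
$$|\widehat F_j-F_j|\le\eta,\qquad\sum_j\|\nabla_i(\widehat F_j-F_j)\|_2\le\eta\tag{3}$$
on all of $\Theta$, and likewise for $G$.

We use the regularized multiplier of [1], with the constraints tightened by $2\eta$:
$$h(z)=\min_{0\le u\le\bar\mu}\Big\{u(z-2\eta)+\frac{\eta u^2}{2\bar\mu}\Big\},\qquad h'(z)=\bar\mu\,\mathcal P_{[0,1]}(2-z/\eta),$$
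where $\mathcal P$ denotes projection. Let $\psi_j=\widehat F_j+h(\widehat G_j)$ and $\Psi=\sum_j\psi_j$. Each $\psi_j$ depends only on $\theta_{\mathcal N_j^R}$. Since $|h(z)-\bar\mu\min\{z,0\}|\le2\bar\mu\eta$, an accurate model satisfies
$$|\Psi/n-\Phi|\le(1+3\bar\mu)\eta.\tag{4}$$

We measure policy changes by
$$\Delta_i(\theta_i,\theta_i')=\tfrac12\max_s\|\pi^i_{\theta_i}(\cdot|s)-\pi^i_{\theta_i'}(\cdot|s)\|_1\le1,\qquad\Delta=\sum_i\Delta_i.$$

**Lemma 3.5.** We have $\Delta_i(\theta_i,\theta_i')\le M_\pi\|\theta_i-\theta_i'\|_2$ and $|\Psi(\theta)-\Psi(\theta')|\le\Lambda\Delta(\theta,\theta')$, where $\Lambda=1+2(1+\bar\mu)M_rV(R)/(1-\gamma)^2$.

Let $\mathcal Q_i\subset\Theta_i$ be a maximal set with pairwise $\Delta_i$-distances at least $\tau^3$, and let $\mathcal Q=\prod_i\mathcal Q_i$. Every point of $\Theta_i$ is within $\tau^3$ of $\mathcal Q_i$. A volume comparison in the space of policy tables gives $\log|\mathcal Q_i|=\mathcal O(|\mathcal S_{\mathcal N_i^\kappa}|\log(1/\tau))$.

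### 3.3 Algorithm design

Let $K$ be the least positive integer such that
$$\tau^32^K>V(10K^3\ell),\qquad\text{where }\ \alpha=\frac{\tau}{K+1},\quad\ell=2R\Big\lceil\frac{\Lambda K}{\alpha}\Big\rceil.\tag{5}$$
Since $V$ grows polynomially, $K=\mathcal O(\log(R\Lambda/\tau))$. Put $\ell'=5K\ell$.

**Lemma 3.6.** The agents can be partitioned into clusters with colors $1,\dots,K$ so that each cluster lies within distance $K\ell'$ of a center, and distinct clusters of one color are more than $\ell'$ apart.

This partition depends only on public data. The *window* of a cluster is the set of agents within distance $2K\ell$ of it. The algorithm has three stages.

**Stage 1 (local model).** In the exact setting, take $m=H$ and use the truncated model. It is accurate, and $\zeta_m\le\chi\tau$. In the sample-based setting, run the exploration routine of Appendix B.4.

**Stage 2 (policy update).** Start from any $\theta^0\in\mathcal Q$. In phase $k=1,\dots,K$, the center of each cluster of color $k$ solves
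$$\max\big\{\Psi(q)-k\alpha\,\Delta(\theta^{k-1},q):\ q\in\mathcal Q,\ q=\theta^{k-1}\text{ outside the window}\big\}.\tag{6}$$
Applying these changes simultaneously gives $\theta^k$. Thus $k\alpha$ is a price per unit of policy change, and it rises with each phase.

**Stage 3 (multipliers).** Output $\theta=\theta^K$ and $\mu_j=h'(\widehat G_j(\theta))$.

**Proposition 3.7.** Stage 2 takes $\mathcal O(R\Lambda K^5/\tau)=\widetilde{\mathcal O}(1/\tau)$ rounds, and its output satisfies
$$\Psi(q)\le\Psi(\theta)+\tau\Delta(\theta,q)\qquad\text{for every }q\in\mathcal Q.\tag{7}$$

Inequality (7) covers changes by any set of agents. Applied to one agent it gives stationarity. Applied to the whole network it gives global optimality.

**Proposition 3.8.** Let $Z=\max_i|\mathcal S_{\mathcal N_i^m}||\mathcal A_{\mathcal N_i^m}|$. The exploration routine uses $\widetilde{\mathcal O}(Z^3\tau^{-2}\log(2n/\delta))$ samples and $\widetilde{\mathcal O}(Z)$ rounds. It returns an accurate model with probability at least $1-\delta$.

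## 4 Convergence analysis

The proofs for this section are in Appendix C. We use the smoothness condition of [1], stated for each agent.

**Assumption 4.1.** Every $F_i$ and $G_i$ has an $L_\theta$-Lipschitz gradient on $\Theta$.

The metric of [1] is $\mathcal E=\mathcal X^2+\mathcal Y^2$. Here $\mathcal X$ is the supremum of $\langle\nabla_\theta\mathcal L,\theta'-\theta\rangle$ over $\theta'\in\Theta$ with $\|\theta'-\theta\|_2\le1$. Similarly, $\mathcal Y$ is the supremum of $\langle\nabla_\mu\mathcal L,\mu-\mu'\rangle$ over $\mu'\in[0,\bar\mu]^n$ with $\|\mu'-\mu\|_2\le1$. We remove the factor $1/n$ and take the worst agent:
$$\mathcal X_i=\sup_{\theta_i'\in\Theta_i,\ \|\theta_i'-\theta_i\|_2\le1}\langle n\nabla_i\mathcal L,\theta_i'-\theta_i\rangle,\qquad\mathcal Y_i=\max_{\mu_i'\in[0,\bar\mu],\ |\mu_i'-\mu_i|\le1}G_i(\theta)(\mu_i-\mu_i'),$$
$$\mathcal E_\infty(\theta,\mu)=\max_i\big(\mathcal X_i^2+\mathcal Y_i^2\big).$$
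Since $\mathcal X\le\frac1n\sum_i\mathcal X_i$ and $\mathcal Y\le\frac1n\sum_i\mathcal Y_i$, Jensen's inequality gives $\mathcal E\le\mathcal E_\infty$.

**Theorem 4.2 (Exact setting).** Let Assumptions 3.1, 3.2 and 4.1 hold. For every $\tau\in(0,1/2]$, the algorithm stops after $\widetilde{\mathcal O}(1/\tau)$ rounds with $\mathcal E_\infty=\widetilde{\mathcal O}(\tau^2)$ and $\Phi^\star-\Phi(\theta)=\widetilde{\mathcal O}(\tau)$. Thus a budget of $T$ rounds gives, uniformly in $n$,
$$\mathcal E(\theta,\mu)\le\mathcal E_\infty(\theta,\mu)=\widetilde{\mathcal O}(T^{-2}),\qquad\Phi^\star-\Phi(\theta)=\widetilde{\mathcal O}(T^{-1}).$$

**Theorem 4.3 (Sample-based setting).** Let the same assumptions hold, and fix $m\ge0$, $\tau\in(0,1/2]$ and $\delta\in(0,1)$. The algorithm uses $\widetilde{\mathcal O}(Z^3\tau^{-2}\log(2n/\delta))$ samples and $\widetilde{\mathcal O}(Z+1/\tau)$ rounds. With probability at least $1-\delta$, its model is accurate and
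$$\mathcal E_\infty(\theta,\mu)=\widetilde{\mathcal O}(\tau^2+\zeta_m^2),\qquad\Phi^\star-\Phi(\theta)=\widetilde{\mathcal O}(\tau+\zeta_m).$$

For $m=\kappa$, the constant $Z$ is the size of the critic's table in [1]. Taking $\tau=\sqrt\epsilon$ then gives residual $\widetilde{\mathcal O}(\epsilon+\phi_0^{2\kappa})$ from $\widetilde{\mathcal O}(\epsilon^{-1}\log(2n/\delta))$ samples. If the transitions have range at most $m$, then $\zeta_m=0$ and there is no floor.

A stationary point can be infeasible if a multiplier equals $\bar\mu$. A uniform Mangasarian–Fromovitz condition excludes this.

**Assumption 4.4.** There is $\xi\in(0,1]$ such that, for each $\theta\in\Theta$, some $\theta'\in\Theta$ with $\max_i\|\theta_i'-\theta_i\|_2\le1$ satisfies $\langle\nabla G_j(\theta),\theta'-\theta\rangle\ge\xi$ for all $j$ with $G_j(\theta)\le\xi$.

**Theorem 4.5 (Safety of every agent).** Suppose in addition that Assumption 4.4 holds and that
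$$\bar\mu>\mu_0:=4C_{\mathcal G}(2C_1/\xi)^{D+3}.$$
If the model is accurate, $3\eta\le\xi$ and $\mathcal E_\infty(\theta,\mu)\le1$, then
$$G_i(\theta)>0\ \text{ and }\ \mu_i\le\mu_0\quad\text{for every }i,\qquad F^\star-F(\theta)=\widetilde{\mathcal O}(\tau+\zeta_m).$$

In the exact setting, or with an accurate model and $\zeta_m=0$, the two smallness conditions hold for all $\tau$ below a threshold independent of $n$.

**Theorem 4.6 (Lower bounds).** There is a class of instances on paths, with affine utilities and satisfying Assumptions 3.1, 3.2 and 4.1 with absolute constants, for which the following hold.

**(I)** Let $n\ge T+2$. For every randomized $T$-round algorithm in the exact setting, some instance gives $\mathcal E_\infty>1/(64(T+2)^2)$ with probability at least $1/2$.

**(II)** Let $\epsilon\le1/256$. An algorithm that attains $\mathcal E_\infty\le\epsilon$ with probability at least $1/2$ on every instance needs a budget of at least $\log(n/4)/(256\epsilon)$ samples.

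### 4.1 Technical discussions

**The choice of metric.** Lemma 3.4 gives $\|n\nabla_i\mathcal L\|_2\le(1+\bar\mu)C_1$. Hence every pair $(\theta,\mu)$ satisfies
$$\mathcal E\le\frac{(1+\bar\mu)^2C_1^2+\max_iG_i(\theta)^2}{n}.$$
For bounded utilities on a large network, a small $\mathcal E$ therefore says little about the policy.

**Computation.** For fixed $\kappa$ and fixed or logarithmic $m$, enumeration solves (6) in time $\exp(\widetilde{\mathcal O}(\tau^{-D}))$. Enumeration over windows is needed only for global optimality and the round bound. The proofs of stationarity and feasibility use (7) only for single-agent changes. That weaker property is reached by making violating single-agent moves until none remains. Each move gains more than $\tau^4$, and $\Psi$ varies by at most $\Lambda n$, so at most $\Lambda n\tau^{-4}$ moves occur.

**Influence through policies.** We do not use [1, Lemma 3.5]. Its proof invokes decay of Q-functions at the rate $\phi_0^\kappa$, which can fail for $\kappa$-hop policies. On a path with binary spaces, let $s_i'=a_i$ and let $a_i$ copy $s_{i+\kappa}$ with probability $2/3$. Assumption 3.2 of [1] then holds with $\chi=2$ and any $\phi_0$. Yet flipping $a_{i+2\kappa}$ changes the Q-function of the reward $s_i$ by $\gamma^3/9$ for every $\kappa\ge1$. Lemma 3.4 accounts for this effect.

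## 5 Examples

Three examples show the obstacles to a worst-agent guarantee. They use binary spaces, $s^0=0$, $\gamma=1/2$, and state-independent policies $\pi^i(1)=(1+\theta_i)/3$ with $\theta_i\in[0,1]$. Unspecified utilities are $F_i=0$ and $G_i=1$.

In the *path environment*, $s_1'=0$ and $s_i'=a_{i-1}$ for $i\ge2$. Then
$$\lambda_i(a_i=1)=\tfrac23(1+\theta_i),\qquad\lambda_i(s_i=1)=\tfrac13(1+\theta_{i-1})\quad(i\ge2).$$
So a polynomial in $(\theta_{i-1},\theta_i)$ is a local utility of the same degree.

**Gradient steps can need $n$ iterations.** Set $\theta_0=1$, $\theta_{n+1}=0$ and $F_i=\theta_i(\theta_{i-1}-\frac12)$. For $\kappa\ge1$, the exact method of [1] reduces to projected gradient ascent with $n\nabla_i\mathcal L=\theta_{i-1}+\theta_{i+1}-\frac12$. Started at zero, it has $\theta_i^t=0$ for $i>t$, whatever the step sizes. For $t<n$, the first agent with $\theta_i^t<3/4$ therefore has $\mathcal X_i\ge1/16$.

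**Slater's condition cannot replace Assumption 4.4.** Take $G_1=\pm(2\theta_1-1)-\frac12$ and $G_i=(2\theta_{i-1}-1)(2\theta_i-1)-\frac12$ for $i\ge2$. Both instances are feasible with margin $1/2$. Feasibility forces $2\theta_n-1$ to have the sign known only to agent 1, which takes $n-1$ rounds.

**Some restriction on growth is necessary.** On a binary tree of depth $L$, let the root's next state be its action, and let every other agent copy its parent's state. Give all leaves the utility $\pm\lambda_i(s_i=1)$, with a common sign. Then $n\nabla_{\rm root}\mathcal L=\pm1/3$. Guaranteeing $\mathcal X_{\rm root}<1/6$ takes $L=\Omega(\log n)$ rounds.

## 6 Conclusion

On networks of polynomial growth, the optimal worst-agent stationarity rate for safe MARL with general utilities is $\widetilde\Theta(T^{-2})$ in the number of communication rounds. It is attained together with global near-optimality and, under a constraint qualification, exact feasibility for every agent. We do not know the sharp logarithmic factors, or whether Assumption 4.4 permits a faster rate.

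# Supplementary Materials

## Limitations

Our rates count rounds and samples. A round may involve far more computation and larger messages than an iteration of [1], and agents disclose their functions $\psi_j$ to nearby centers. Our exact setting supplies local kernels, whereas that of [1] supplies exact Q-functions and gradients. The safety guarantee concerns the output policy and does not cover exploration. We report no experiments.

## A Related work

**Safe and networked MARL.** Localization through decay of correlations was developed in [4, 5] for unconstrained problems. The constrained methods of [1, 6, 7] bound stationarity for the network as a whole. Fan, Cao and Wei [8] obtain an $\mathcal O(T^{-1/5})$ sample-based rate for stationarity and the violation of one aggregate constraint. We know of no earlier worst-agent guarantee for this problem with a round count independent of $n$.

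**Minimax optimization.** The optimal deterministic first-order rate for the squared game-stationarity residual of general nonconvex-concave problems is $T^{-4/5}$ [9]. Prox-linear methods achieve $T^{-1}$ for composite problems by solving a convex problem in all variables at each step [10]. These results count oracle calls or subproblems, so their resource differs from ours. Applied to the worst agent, their bounds involve the gap of $n\mathcal L$, which can be of order $n$.

**Distributed potential problems.** The closest technique is that of Balliu et al. [2]. They make clusters stable against joint changes and raise the required gain between phases. They also describe the cascade on which our first example is modeled. On bounded-degree graphs, their round bound is polylogarithmic in $n$ and quadratic in the ratio of the largest to the smallest improvement. Proposition 3.7 prices the *size* of a change, so the discretization enters only logarithmically. On a known graph of polynomial growth, its bound is nearly linear in $1/\tau$ and independent of $n$.

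**Other ingredients.** Lemma 3.6 uses classical ball growing [11]; related decompositions under polynomial growth appear in [12]. Approximating a *total* objective by local optimization on such graphs is known [13]. Our exploration routine adapts ideas from factored and reward-free RL [14, 15], and its $\tau^{-2}$ dependence is the usual model-based rate. Tightening constraints to obtain zero violation is standard; see [16].

## B Supplementary materials for Section 3

### B.1 Proofs of Lemmas 3.3–3.5

*Proof of Lemma 3.3.* In the model, the actions at time $t$ on $\mathcal N_j^{r_t}$ are drawn from the states on $\mathcal N_j^{r_t+\kappa}$. For $t\ge1$, those states are drawn from $\hat x^{t-1}$ on $\mathcal N_j^{r_{t-1}}$. Induction proves (I).

Couple $x$ and $\hat x$ by using the same initial state and a maximal coupling for each local draw, independently across agents. Let $E_t$ be the event that, at every time $u\le t$, the states agree on $\mathcal N_j^{r_u+\kappa}$ and the actions agree on $\mathcal N_j^{r_u}$. The event $E_0$ is certain.

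On $E_t$, each agent $k$ with $d(j,k)\le r_{t+1}+\kappa=r_t-m$ has the same $m$-hop input in both processes. By (1), its next states differ with probability at most $\zeta_m+b_k$, where $b_k$ can be evaluated on either process. If none of these states differ, then $E_{t+1}$ holds. There are at most $J$ pairs $(k,t)$, so
$$\Pr(E_H^c)\le\min\{U_j,\widehat U_j\}.\tag{8}$$
The variables $\Gamma_j,\widehat\Gamma_j\in[0,2J]$ coincide on $E_H$. Thus $|U_j-\widehat U_j|\le2J\min\{U_j,\widehat U_j\}$, which proves (II).

For (III), inequality (8) gives $\|\hat\lambda_j-\lambda_j\|_1=\mathcal O(\bar e+\gamma^H)$, and hence the bound on values. For any fixed vector $y$,
$$\nabla_i\,\mathbb E\,y(x_j^t)=\mathbb E\Big[y(x_j^t)\sum_{u\le t}\nabla_i\log\pi^i_{\theta_i}(a_i^u|s^u_{\mathcal N_i^\kappa})\Big],\tag{9}$$
and the same identity holds in the model. The integrand has norm at most $(t+1)M_\pi\|y\|_\infty$. This justifies termwise differentiation of $\lambda_j$. It also bounds the block gradients of $F_j,G_j,\widehat F_j,\widehat G_j$ by $M_rM_\pi/(1-\gamma)^2$.

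For $t\le H$, the two integrands in (9) agree unless the coupling fails for $i$ or for $j$. That has probability at most $2\bar e$. Since $\sum_{t>H}(t+1)\gamma^t=\mathcal O(\phi^H)$,
$$\|\nabla_i\langle y,\hat\lambda_j-\lambda_j\rangle\|_2=\mathcal O\big(\|y\|_\infty(\bar e+\phi^H)\big).$$
Now hold $y=\nabla f_j(\lambda_j)$ and $\hat y=\nabla f_j(\hat\lambda_j)$ fixed. The chain rule gives
$$\nabla_i(\widehat F_j-F_j)=\nabla_i\langle\hat y-y,\hat\lambda_j\rangle+\nabla_i\langle y,\hat\lambda_j-\lambda_j\rangle.$$
Both terms are $\mathcal O(\bar e+\phi^H)$, because $\|\hat y-y\|_\infty\le L_\lambda\|\hat\lambda_j-\lambda_j\|_1$. The argument for $G_j$ is identical. ∎

*Proof of Lemma 3.4.* The case $i=j$ follows from (9). For $r=d(i,j)\ge1$, let $u\ge0$ be the largest integer with $u^2(\kappa+1)<r$. Apply Lemma 3.3 to the truncated model with $H=m=u$ and $J=rV(r)$. Then $r_0=u(u+\kappa)<r$, so $\nabla_i\widehat F_j=0$. Part (III) yields
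$$\|\nabla_iF_j\|_2\le C_0\big(\chi rV(r)+1\big)\phi^u,$$
and likewise for $G_j$. Finally, $u\ge\sqrt{r/(\kappa+1)}-1$. The bound on $C_1$ follows by summing over blocks of $\kappa+1$ consecutive values of $r$. ∎

*Proof of Lemma 3.5.* The score bound gives $\sum_{a_i}\|\nabla_i\pi^i_{\theta_i}(a_i|s)\|_2\le M_\pi$. Integrating along a segment proves the first claim.

Suppose that $\theta$ and $\theta'$ differ only at $i$. Couple the two model processes until agent $i$ first acts differently. This happens by time $t$ with probability at most $(t+1)\Delta_i$. Hence each $\hat\lambda_j$ changes by at most $2\Delta_i/(1-\gamma)^2$ in $\ell_1$. At most $V(R)$ terms of $\Psi$ change, and $h$ is $\bar\mu$-Lipschitz. Changing one agent at a time completes the proof. ∎

### B.2 Proof of Lemma 3.6

Let $Y_k$ be the set of agents left after $k$ colors, with $Y_0=\mathcal N$. To assign color $k$, start with $Y=Y_{k-1}$. While $Y$ is nonempty, choose $v\in Y$ and the least integer $p\ge0$ such that
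$$|Y\cap\mathcal N_v^{(p+1)\ell'}|\le2\,|Y\cap\mathcal N_v^{p\ell'}|.$$
We have $p<K$, since otherwise $V(K\ell')\ge2^K$, contrary to (5). Make $Y\cap\mathcal N_v^{p\ell'}$ a cluster with center $v$, and remove the larger *cell* $Y\cap\mathcal N_v^{(p+1)\ell'}$ from $Y$. Later clusters of this color are more than $\ell'$ from this cluster.

The cells partition $Y_{k-1}$ and have diameter at most $2K\ell'$. At least half of each cell is colored. Therefore
$$|Y_k\cap\mathcal N_i^r|\le\tfrac12|Y_{k-1}\cap\mathcal N_i^{r+2K\ell'}|.$$
Iterating gives $|Y_K\cap\{i\}|\le2^{-K}V(2K^2\ell')<1$ by (5). Thus $Y_K$ is empty. ∎

### B.3 Proof of Proposition 3.7

Call $q\in\mathcal Q$ *$\sigma$-stable on $U$* if $\Psi(q')-\Psi(q)\le\sigma\Delta(q,q')$ for every $q'\in\mathcal Q$ that agrees with $q$ outside $U$. The next lemma shows that reoptimizing at a higher price leaves the interior of a stable region unchanged.

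**Lemma B.1.** Let $q$ be $\sigma$-stable on $\mathcal N_i^\ell$, with $\sigma\ge0$, and let $W\subseteq\mathcal N$. Suppose $q'$ maximizes $\Psi(\cdot)-(\sigma+\alpha)\Delta(q,\cdot)$ among points of $\mathcal Q$ that agree with $q$ outside $W$. Then $q_i'=q_i$.

*Proof.* Let $\varphi(r)=\sum_{j\in\mathcal N_i^r}\Delta_j(q_j,q_j')$. Write $q^X$ for the point equal to $q'$ on $X$ and to $q$ elsewhere. Fix $r\le\ell$, and put $I=\mathcal N_i^r$ and $O=\mathcal N\setminus\mathcal N_i^{r+2R}$.

The point $q^O$ is admissible in the maximization, so
$$\Psi(q')-\Psi(q^O)\ge(\sigma+\alpha)\varphi(r+2R)\ge(\sigma+\alpha)\varphi(r).$$
By Lemma 3.5,
$$\Psi(q')-\Psi(q^{I\cup O})\le\Lambda\big(\varphi(r+2R)-\varphi(r)\big).$$
No term $\psi_j$ depends on both $I$ and $O$. Together with stability, this gives
$$\Psi(q^{I\cup O})-\Psi(q^O)=\Psi(q^I)-\Psi(q)\le\sigma\varphi(r).$$
Combining the three displays yields
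$$\varphi(r+2R)\ge(1+\alpha/\Lambda)\,\varphi(r).$$
If $q_i'\ne q_i$, then $\varphi(0)\ge\tau^3$. Since $1+z\ge2^z$ on $[0,1]$, iterating $\ell/(2R)$ times gives $\varphi(\ell)\ge\tau^32^K>V(\ell)$. This contradicts $\varphi(\ell)\le|\mathcal N_i^\ell|$. ∎

We now prove the proposition. Windows of one color are more than $K\ell\ge2R$ apart, so the gains from changing them add. Hence $\theta^k$ maximizes the objective of (6) over changes on the union $W_k$ of the windows of color $k$. By the triangle inequality for $\Delta$, it is $k\alpha$-stable on $W_k$.

Put $\ell_k=(2(K-k)+1)\ell$. We show by induction on $k$ that

> $\theta^k$ is $k\alpha$-stable on $\mathcal N_i^{\ell_k}$ for every agent $i$ of color at most $k$.

If $i$ has color $k$, then $\mathcal N_i^{\ell_k}\subseteq W_k$, and the claim holds.

If $i$ has a smaller color, apply the induction hypothesis and Lemma B.1, with $\sigma=(k-1)\alpha$, at every agent of $\mathcal N_i^{\ell_{k-1}-\ell}$. None of these agents moves in phase $k$. The gain from a change on $\mathcal N_i^{\ell_k}$ depends only on coordinates within distance $\ell_k+2R\le\ell_{k-1}-\ell$ of $i$. So $\theta^k$ inherits $(k-1)\alpha$-stability on $\mathcal N_i^{\ell_k}$, which implies the claim.

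Consequently $\theta^K$ is $K\alpha$-stable on $\mathcal N_i^\ell$ for every $i$. Apply Lemma B.1 once more, with $W=\mathcal N$ and price $(K+1)\alpha=\tau$. Any maximizer of $\Psi(\cdot)-\tau\Delta(\theta^K,\cdot)$ over $\mathcal Q$ must equal $\theta^K$. This is (7).

In each phase, a center collects the functions $\psi_j$ and the current parameters within distance $K\ell'+2K\ell+2R$, and returns its solution. The total number of rounds is $\mathcal O(K^2\ell')=\mathcal O(R\Lambda K^5/\tau)$. ∎

### B.4 Exploration routine and proof of Proposition 3.8

For a sufficiently large $C=\mathcal O(1)$, set
$$\tau'=\frac{\tau}{JZ},\qquad\iota=C\log\frac{2nJZ}{\tau\delta},\qquad B=\Big\lceil\frac{4\iota}{\tau'^2}\Big\rceil,\qquad N_{\rm ep}=1+\Big\lceil JZ\Big(2+2\log_2\frac1{\tau'}\Big)\Big\rceil.$$

**Routine.** For each configuration $z$ of $\mathcal N_k^m$, agent $k$ records its next state at the first $B$ visits to $z$. Let $N_k(z)$ be the number of records and $\widehat{\mathbb P}_k(\cdot|z)$ their empirical law. Put $b_k(z)=\min\{2,\sqrt{\iota/N_k(z)}\}$. With no records, the kernel is arbitrary and $b_k(z)=2$.

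Greedily divide the agents into at most $V(2R)$ groups whose members are more than $2R$ apart. Run $N_{\rm ep}$ epochs, updating the model at the end of each. An epoch has two steps.

1. Each agent $j$ chooses parameters on $\mathcal N_j^R$ that attain at least half of $\sup_\theta\widehat U_j(\theta)$.
2. For each group, the network runs $B$ episodes of $H$ transitions. It uses the group members' choices on their disjoint balls and arbitrary parameters elsewhere.

The routine takes $\mathcal O(RN_{\rm ep})$ rounds and at most $N_{\rm ep}V(2R)BH$ samples. These are the stated bounds, since $\log Z=\mathcal O(V(m))$.

**Validity of the error bars.** At each visit to $z$, the conditional law of the next state is $\mathbb P_k(\cdot|x')$ for some extension $x'$ of $z$. Fix a subset of $\mathcal S_k$ and a count $N\le B$. By the Azuma–Hoeffding inequality, the subset's frequency in the first $N$ records exceeds its average conditional probability by more than $\frac12\sqrt{\iota/N}$ with probability at most $e^{-\iota/2}$.

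Take a union bound over $k$, $z$, $N$ and the subsets. The average conditional law is within $\zeta_m$ of $\mathbb P_k(\cdot|x)$ for every extension $x$ of $z$. Hence (1) holds throughout with probability at least $1-\delta/2$.

**Progress.** Fix $j$ and an epoch, and let $\vartheta$ be the policy run for the group of $j$. Suppose first that $\mathbb E_\vartheta\Gamma_j\le\tau$. By Lemma 3.3(I) and (II),
$$\sup_\theta U_j(\theta)\le3J\sup_\theta\widehat U_j(\theta)\le6J\,\widehat U_j(\vartheta)\le18J^2U_j(\vartheta)\le\bar e.$$
This bound persists in later epochs, because $U_j$ is computed under the true dynamics and error bars never increase.

Suppose instead that $\mathbb E_\vartheta\Gamma_j>\tau$. Then some $k\in\mathcal N_j^R$, $t<H$ and $z$ satisfy $p\,b_k(z)>\tau'$, where $p=\Pr_\vartheta(x^t_{\mathcal N_k^m}=z)$. Select one such triple before the episodes are drawn. We have $p>\tau'/2$ and $N_k(z)<\iota p^2/\tau'^2$. By the Chernoff bound, the batch contains at least
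$$Bp/2\ge\max\{\iota,2N_k(z)\}$$
visits to $z$, except with probability $e^{-Bp/8}\le e^{-\iota/4}$. These events hold for all agents and epochs with probability at least $1-\delta/2$.

For a fixed $j$, a pair $(k,z)$ can be selected only while $N_k(z)<\iota/\tau'^2$. It is therefore selected at most $2+2\log_2(1/\tau')$ times. There are at most $JZ$ pairs, so the first case occurs in some epoch. This holds for every $j$, and the final model is accurate. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Theorems 4.2 and 4.3

The resource bounds follow from Propositions 3.7 and 3.8, with $\mathcal O(R)$ further rounds to form the $\psi_j$ and the multipliers. Assume that the model is accurate. We bound each $\mathcal X_i$, each $\mathcal Y_i$ and the optimality gap by $\widetilde{\mathcal O}(\tau+\zeta_m)$. In the exact setting, $\zeta_m\le\chi\tau$.

**Dual residual.** The formula for $h'$ and (3) give
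$$\mu_i>0\ \Rightarrow\ G_i(\theta)<3\eta,\qquad\quad\mu_i<\bar\mu\ \Rightarrow\ G_i(\theta)>0.\tag{10}$$
If $G_i(\theta)\le0$, then $\mu_i=\bar\mu$ and $\mathcal Y_i=0$. Otherwise $\mathcal Y_i=G_i(\theta)\min\{1,\mu_i\}\le3\eta$.

**Primal residual.** Let $v$ be supported on block $i$, with $\theta+v\in\Theta$ and $\|v\|_2\le1$. Round block $i$ of $\theta+\tau^2v$ to $\mathcal Q_i$. By (7) and Lemma 3.5,
$$\Psi(\theta+\tau^2v)-\Psi(\theta)\le\Lambda\tau^3+\tau(M_\pi\tau^2+\tau^3).$$
The mean value theorem gives a point $\bar\theta$ on this segment with $\langle\nabla_i\Psi(\bar\theta),v_i\rangle\le(\Lambda+M_\pi+1)\tau$, where
$$\nabla_i\Psi(\bar\theta)=\sum_{j\in\mathcal N_i^R}\Big[\nabla_i\widehat F_j(\bar\theta)+h'\big(\widehat G_j(\bar\theta)\big)\nabla_i\widehat G_j(\bar\theta)\Big].$$
Four changes turn this vector into $n\nabla_i\mathcal L(\theta,\mu)$.

1. Replace $h'(\widehat G_j(\bar\theta))$ by $\mu_j$. The function $h'$ is $(\bar\mu/\tau)$-Lipschitz and $\|\nabla_i\widehat G_j\|_2=\mathcal O(1)$, so the cost is $\mathcal O(V(R)\tau)$.
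2. Remove the hats. By (3), the cost is at most $(1+\bar\mu)\eta$.
3. Replace $\bar\theta$ by $\theta$. By Assumption 4.1, the cost is $\mathcal O(V(R)\tau^2)$.
4. Add the terms with $j\notin\mathcal N_i^R$. By (2), the cost is at most $(1+\bar\mu)\tau$.

Taking the supremum over $v$ gives $\mathcal X_i=\widetilde{\mathcal O}(\tau+\zeta_m)$.

**Optimality gap.** Round any $\theta'\in\Theta$ to $\mathcal Q$. By (7) and Lemma 3.5, $\Psi(\theta')\le\Psi(\theta)+n\tau+n\Lambda\tau^3$. With (4), this gives
$$\Phi^\star-\Phi(\theta)\le\tau+\Lambda\tau^3+2(1+3\bar\mu)\eta.\qquad∎$$

### C.2 Proof of Theorem 4.5

Testing stationarity directly against the direction $u=\theta'-\theta$ of Assumption 4.4 would bound only the average multiplier. We therefore damp that direction away from a fixed agent $o$. Set
$$\beta=\frac{\xi}{2C_1}\le1,\qquad w_i=\big(1+\beta d(o,i)\big)^{-(D+2)}.$$
Since $1+\beta r\ge\beta(1+r)$, we have $\sum_iw_i\le2C_{\mathcal G}\beta^{-(D+2)}$. For $r=d(i,j)$, the triangle inequality and convexity in $\beta$ give
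$$|w_i-w_j|\le w_j\big((1+\beta r)^{D+2}-1\big)\le\beta w_j(1+r)^{D+2}.$$

If $\mu_j>0$, then $G_j(\theta)\le\xi$ by (10). Assumption 4.4 and Lemma 3.4 then yield
$$\sum_iw_i\langle\nabla_iG_j,u_i\rangle\ge w_j\xi-\sum_i|w_i-w_j|\,c(d(i,j))\ge w_j(\xi-\beta C_1)=\frac{\xi w_j}{2}.$$
Also $\sum_j\|\nabla_iF_j\|_2\le C_1$ and $\mathcal X_i\le1$ for every $i$. Therefore
$$\sum_iw_i\ \ge\ \sum_iw_i\langle n\nabla_i\mathcal L,u_i\rangle\ \ge\ -C_1\sum_iw_i+\frac\xi2\sum_jw_j\mu_j.$$
Since $w_o=1$ and $C_1\ge1$,
$$\mu_o\le\frac{4C_1}{\xi}\sum_iw_i\le4C_{\mathcal G}\beta^{-(D+3)}=\mu_0<\bar\mu.$$
By (10), $G_o(\theta)>0$. The agent $o$ was arbitrary, so $\theta$ is feasible and $\Phi(\theta)=F(\theta)$. The bound on $F^\star-F(\theta)$ follows from $F^\star\le\Phi^\star$ and Appendix C.1. ∎

### C.3 Proof of Theorem 4.6

**(I)** Use the path environment of Section 5 with $\bar\mu=2$ and $k=T+2$. Let
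$$F_1=\pm3\theta_1,\qquad F_k=\theta_k,\qquad G_i=\theta_{i-1}-\theta_i\quad(2\le i\le k).$$
All other utilities are $F_i=0$ and $G_i=1$. Write $\nu_i=\mu_i$ for $2\le i\le k$, and $\nu_{k+1}=1$. Then
$$n\nabla_1\mathcal L=\pm3+\nu_2,\qquad n\nabla_i\mathcal L=\nu_{i+1}-\nu_i\quad(2\le i\le k).$$
Suppose that every $\mathcal X_i$ and $\mathcal Y_i$ is at most $\omega=1/(8k)$.

*With the plus sign, $\theta_k>1/2$.* Agent 1 has $n\nabla_1\mathcal L\ge1$, so $\theta_1\ge1-\omega$. Assume that $\theta_k\le1/2$. We show by downward induction on $i$ that
$$\theta_i\le\tfrac12+2\omega(k-i),\qquad\nu_{i+1}\ge1-4\omega(k-i).$$
Both bounds hold at $i=k$. Suppose they hold at some $i\ge2$. Then $\theta_i\le3/4$, so testing $\mathcal X_i$ with $\theta_i+1/4$ gives $\nu_i\ge\nu_{i+1}-4\omega\ge1/2$. Testing $\mathcal Y_i$ with $\mu_i-1/2$ gives $\theta_{i-1}\le\theta_i+2\omega$. This completes the induction. It yields $\theta_1\le3/4$, a contradiction.

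*With the minus sign, $\theta_k<1/2$.* Now $n\nabla_1\mathcal L\le-1$, so $\theta_1\le\omega$. The substitution $\theta_i\mapsto1-\theta_i$, $\nu_i\mapsto2-\nu_i$ preserves $\mathcal X_i$ and $\mathcal Y_i$ for $2\le i\le k$. The preceding argument applies to the substituted variables.

Agent $k$ is at distance $T+1$ from the only agent that knows the sign. Its output after $T$ rounds has the same law in both instances. Hence, in one instance, $\mathcal E_\infty>\omega^2$ with probability at least $1/2$.

**(II)** Keep the spaces and policies of Section 5, and let $\omega=4\sqrt\epsilon\le1/4$. Draw independent uniform signs $\sigma_i$, and set
$$\mathbb P_i(1|x)=\tfrac12+\sigma_i\omega(2a_i-1),\qquad f_i(\lambda_i)=\lambda_i(s_i=1),\qquad g_i=1.$$
Then $n\nabla_i\mathcal L=2\sigma_i\omega/3$. If $\sigma_i(\theta_i-\frac12)\le0$, then $\mathcal X_i\ge\omega/3>\sqrt\epsilon$. A successful algorithm must therefore identify all $n$ signs.

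Whatever the actions, the indicators $\mathbf 1\{s_i'=a_i\}$ are independent Bernoulli variables with means $\frac12+\sigma_i\omega$. Together with the algorithm's own randomness, they determine all observations. After $N$ samples, the posterior of the signs is a product measure. The best probability of identifying all signs is thus $(1-p)^n$, where $p$ is the Bayes error for one sign.

The Bayes error between two equally likely laws is at least $\frac14e^{-\mathrm{KL}}$ [17, Chapter 2]. The divergence per sample is $2\omega\log\frac{1+2\omega}{1-2\omega}\le16\omega^2$, so $p\ge\frac14e^{-256N\epsilon}$. Success probability at least $1/2$ forces $p\le1/n$. Hence $N\ge\log(n/4)/(256\epsilon)$. ∎
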